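# On the Width a Hypernetwork Needs to Follow Its Hyperkernel

Claude

*Autonomous unpublished manuscript*

## Abstract

A hypernetwork outputs the weights of a second, primary network. Littwin, Galanti, Wolf and Yang derived the tangent kernel of this model, the *hyperkernel*, by sending first the hypernetwork width $n$ and then the primary width to infinity. We prove lower bounds on the width $n$ at which this description becomes valid, for ReLU networks with an infinitely wide primary network of depth $H$. At initialization, the hyperkernel is correct on a single input if and only if $n\gg H^2$. Our main result is a second, larger threshold. Take $N$ orthogonal samples per task and $H^2+NH\ll n\ll NH^2$. The initial tangent kernel then matches the hyperkernel spectrally. Nevertheless, gradient flow freezes the hidden layers of the hypernetwork and converges $L$ times more slowly than predicted, where $L$ is the depth of the hypernetwork. For a single gradient step we locate the threshold exactly and compute the crossover. The Taylor series of the network, summed to all orders, misses this effect.

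## 1 Introduction

We study models of the form $h(x,z)=g(z;f(x))$. The *hypernetwork* $f$ reads a task $x$, such as an image, and returns weights for the *primary network* $g$. The primary network is evaluated at a query $z$, such as an encoded pixel position.

Littwin et al. [1] extended neural tangent kernel theory [2] to these models. They fix both depths, let the width $n$ of $f$ tend to infinity, and then let the width $m$ of $g$ tend to infinity. The tangent kernel converges to a product $\Theta^h=\Theta^f\Theta^g$, and its time derivative at initialization vanishes. From this and a Taylor expansion of one gradient step, they conclude that $\Theta^h$ governs training when both networks are wide.

This order of limits says nothing about how large $n$ must be. In an ordinary network, the fluctuations of the tangent kernel are controlled by the ratio of depth to width [3]. One might therefore expect it to suffice that each network is wide compared with its own depth, or with the total depth. Both expectations are false. Every layer of $g$ is generated from the same $n$ features, so a change in these features perturbs all $H$ layers at once. Increasing $m$ does not average this perturbation away.

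Our contributions, all for an infinitely wide primary network:

1. At initialization the critical width is $n\asymp H^2$. Well below it, fitting one sample takes time $\exp(\Omega(H/\sqrt n))$ with probability close to one half (Thm. 1).
2. A gradient step meant to change the outputs by a large amount $Y$ has critical width $n\asymp Y^2H^2$. Below this width the step achieves a vanishing fraction of the intended change. For one sample we compute the fraction exactly, and show that the full Taylor series still predicts success (Thm. 2).
3. With bounded labels and $H^2+NH\ll n\ll NH^2$, we determine the gradient flow trajectory uniformly in time, after a vanishing transient. It follows the kernel of the output layer of $f$ alone, although the kernel at initialization is the hyperkernel (Thm. 3). For $N=H$, this happens throughout $H^2\ll n\ll H^3$.

These results do not contradict the sequential limits of [1]. They bound how far those limits can be extended.

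### 1.1 Related Works

**Hypernetworks.** The name is due to Ha et al. [4]. Chang et al. [5] design initializations by matching variances in the primary network. Gonzalez Ortiz et al. [6] observe that the scale of the generated weights follows the scale of the hypernetwork's input, and that this destabilizes training. Our Thm. 1 also concerns scale, but it arises for inputs of fixed norm. The effect in Thm. 3 persists even if the scale is normalized exactly. We know of no earlier lower bound on the width at which the hyperkernel describes training.

**Depth and the kernel regime.** Hanin and Nica proved log-normal laws for deep ReLU networks [7]. They also showed that depth over width controls the variance and the first-order update of the tangent kernel [3]; see [8, 9] for extensions. Thm. 1(a) combines norm fluctuations of this kind with homogeneity. Exponential training times are known for deep linear networks of width sublinear in the depth [10, 11]. Thm. 1(b) uses the same plateau mechanism, at widths almost quadratic in the depth. Liu et al. [12] show that a narrow bottleneck prevents linearization. In Thms. 2 and 3, every hidden layer is much wider than both the sample size and the squared depth.

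**Tools.** The large-depth asymptotics in Lem. 1(b) are known [13, 14]. The decorrelation of ReLU gradients with depth is the shattering phenomenon of Balduzzi et al. [15], which we encounter in weight space. We also use Yang's master theorem [16], gate counting as in [17], and Gaussian conditioning as in [18].

## 2 Setup

**Neural networks.** We use the parametrization of [1] with ReLU activations. A network with weight matrices $M^1,\dots,M^D$, layer sizes $d_0,\dots,d_D$ and input $a^0$ computes
$$p^l=M^la^{l-1}/\sqrt{d_{l-1}},\qquad a^l=\sqrt2\max(p^l,0),$$
and outputs $p^D$. Its *gates* are the indicators of the events $p^l_j>0$ in the hidden layers.

**Hypernetworks.** The primary network $g(z;V)$ has depth $H$, hidden width $m$ and a scalar output. The hypernetwork has depth $L\ge2$ and hidden width $n$. We split its parameters $w=(\omega,W)$ into the hidden weights $\omega$ and the output layer $W$. With the *features* $q(x;\omega)=a^{L-1}/\sqrt n\in\mathbb R^n$, the model is
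$$h(u;w)=g\big(z;\,Wq(x;\omega)\big),\qquad u=(x,z).$$
All entries of $w$ start as independent standard Gaussians. Inputs $x\in\mathbb R^{n_0}$ and $z\in\mathbb R^{m_0}$ satisfy $\|x\|^2=n_0$ and $\|z\|^2=m_0$.

**Kernels.** The tangent kernel is $\mathcal K^h(u,u')=\langle\nabla_wh(u),\nabla_wh(u')\rangle$. Let
$$\kappa(t)=\tfrac1\pi\big(\sqrt{1-t^2}+(\pi-\arccos t)\,t\big),\qquad \kappa'(t)=1-\tfrac1\pi\arccos t .$$
For $\rho,\zeta\in[-1,1]$, put $\Sigma_0=\zeta$, $\chi_l=\rho\Sigma_{l-1}$, $\Sigma_l=\kappa(\chi_l)$, and
$$\Theta_H(\rho,\zeta)=\partial_\rho\chi_H=\sum_{l=1}^H\Sigma_{l-1}\prod_{j=l}^{H-1}\rho\,\kappa'(\chi_j).\tag{1}$$
Here $\rho$ is the correlation between two sets of primary weights, and $\zeta$ is the correlation between two queries. The hyperkernel is
$$\Theta^h(u,u')=\Theta^f(x,x')\,\Theta_H\big(S(x,x'),\,z^\top z'/m_0\big),$$
where $S$ and $\Theta^f$ are the Gaussian process kernel and the limiting tangent kernel of $f$. We have $S(x,x)=1$, $\Theta^f(x,x)=L$ and $\Theta^h(u,u)=LH$. For $x\ne x'$ we have $0\le S(x,x')<1$.

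**Optimization.** The data consist of all pairs $(x_k,z_i)$ formed from $T$ distinct tasks and $N$ orthogonal queries, for example one-hot position codes. Write $h(w),y\in\mathbb R^{TN}$ for the outputs and labels, $r=h-y$ for the residual, and $c(w)=\frac12\|r\|^2$ for the loss. Let $\Pi$ be the projection that subtracts the mean within each task, and put
$$\lambda=3H/4 .$$

Gradient flow means any absolutely continuous solution of $\dot w\in-\partial c(w)$, where $\partial$ is the Clarke subdifferential. Since $c$ is locally Lipschitz and semialgebraic, every solution satisfies $\frac{d}{dt}c=-\|\dot w\|^2$ almost everywhere [19]. In particular,
$$\|w_t-w_0\|^2\le\Big(\int_0^t\|\dot w\|\Big)^2\le t\,\big(c(w_0)-c(w_t)\big).\tag{2}$$

**Limits.** The depth $L$ and the tasks are fixed. We first let $m\to\infty$, and then let $n,H\to\infty$ together. The number $N$ and the labels may depend on $n$ and $H$. For a random $X$, the statement $X=o(a)$ means that $\limsup_m\mathbb P(|X|>\varepsilon a)\to0$ for every $\varepsilon>0$. The notation $O(a)$ and other probabilistic statements are read in the same way. Thus the theorems apply to finite networks in which $m$ is sufficiently large in terms of the other sizes.

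We write $a\ll b$ for $a/b\to0$. For matrices, $A\simeq B$ means $(1-o(1))B\preceq A\preceq(1+o(1))B$.

## 3 Hypernetworks at Initialization

The primary network is homogeneous of degree $H$ in its weights, so $h$ carries a factor $\|q\|^H$. The norm $\|q\|$ fluctuates on the scale $n^{-1/2}$. This gives the first threshold.

**Theorem 1 (Quadratic threshold).**

(a) At initialization, $\mathcal K^h(u,u)/\Theta^h(u,u)\to1$ in probability if and only if $n\gg H^2$. If $H^2/n\to\gamma<\infty$, the logarithm of this ratio converges in distribution to $\mathcal N(0,5(L-1)\gamma)$.

(b) Suppose $n\log^2H\ll H^2$, and run gradient flow on one sample with label $1$. For every $\varepsilon>0$ there is $\delta>0$ such that, with asymptotic probability at least $\frac12-\varepsilon$,
$$|h(w_t)|\le\tfrac12\quad\text{for all }t\le\exp(\delta H/\sqrt n).$$

(c) If $n\gg H^2+NH$, the kernel matrices on the data satisfy $\mathcal K^h\simeq\Theta^h$ at initialization.

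From here on we work in the regime of part (c). Every eigenvalue of the initial kernel is then correct up to a factor $1+o(1)$.

## 4 Dynamics with a Deep Primary Network

A random ReLU network of depth $H$ is almost constant in its input: its outputs on two queries differ by $O(1/H)$. Yet the gradient of this difference with respect to the weights has norm of order $\sqrt H$. As a function of $q$, the difference is therefore a small and rapidly varying field, with correlation length $H^{-3/2}$.

The tangent kernel records only the slope of this field. To fit $N$ labels, the linearized model moves $q$ by about $\sqrt{N/(nH)}$. This exceeds the correlation length when $n\ll NH^2$.

### 4.1 A Single Step

For $\alpha\ge0$, let $U$ solve $\dot U=\alpha-\frac{2}{3\pi}U^{3/2}$ with $U(0)=0$, and define
$$\psi(\alpha)=\int_0^1\exp\Big(-\frac1\pi\int_t^1\sqrt{U(t')}\,dt'\Big)\,dt .$$
Then $\psi(0)=1$, and $\psi(\alpha)<1$ for $\alpha>0$. As $\alpha\to\infty$, we have $U(t)\to\infty$ for every $t>0$, so $\psi(\alpha)\to0$. We set $\psi(\infty)=0$.

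**Theorem 2 (Exact threshold for one step).** Let $T=1$.

(a) Let $N=1$, with label $y\to\infty$. Assume $n\gg H^2+y^2H$ and $y^2H^2/n\to\gamma\in[0,\infty]$. Let $w'=w-\nabla c(w)/(LH)$, the step for which the hyperkernel predicts $h(w')=y$. Then, in probability,
$$\frac{h(w')}{y}\longrightarrow\psi\Big(\frac{(L-1)(2L-1)}{3L}\,\gamma\Big).$$
For every $\gamma$, the Taylor series of $h$ at $w$, evaluated at $w'$, sums to $(1+o(1))\,y$.

(b) Let $y\in\{\pm1\}^N$ have mean zero, and assume $n\gg H^2+NH$. Let $w'=w+\frac1{L\lambda}\sum_iy_i\nabla h_i(w)$. Then, with errors in Euclidean norm,
$$\Pi h(w')=\begin{cases}y+o(\sqrt N)&\text{if }n\gg NH^2,\\ o(\sqrt N)&\text{if }n\ll NH^2.\end{cases}$$

In part (b), the linearized network has centered output $y+o(\sqrt N)$ at $w'$ in both cases. Hence $NH^2$ is the exact threshold for this kernel solution to be a solution of the real network.

The series in part (a) is the expansion of a gradient step used in [1, Sec. 3]. It describes the network with all gates held fixed, whereas the loss of progress comes from gates that switch.

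### 4.2 Gradient Flow

A failed step might be blamed on the step size. Our main theorem shows that the hyperkernel fails in continuous time as well.

**Theorem 3 (The hidden layers freeze).** Let $y\in[-1,1]^{TN}$ and
$$H^2+NH\ll n\ll NH^2 .$$
For every fixed $\tau>0$, all gradient flow solutions satisfy
$$\sup_{t\ge\tau/H}\big\|r_t+e^{-\lambda t}\,\Pi y\big\|=o(\sqrt N),\qquad\int_0^\infty\|\dot\omega_t\|\,dt=o\big(\sqrt{N/H}\big).$$
In contrast, the residual $\hat r_t=e^{-t\Theta^h}r_0$ predicted by the hyperkernel satisfies
$$\sup_{t\ge\tau/H}\big\|\hat r_t+e^{-L\lambda t}\,\Pi y\big\|=o(\sqrt N).$$

For balanced sign labels, the mean squared error at time $\tau/H$ therefore tends to $e^{-3\tau/2}$, while the prediction is $e^{-3L\tau/2}$. The linearized model moves a distance of order $\sqrt{N/H}$ and places a fraction $(L-1)/L$ of its squared displacement in the hidden layers. In the real network this fraction tends to zero.

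**Remark 1.** The ratio between the predicted and the true rate can be unbounded at fixed $L$. If $W$ is held fixed, the initial kernel predicts the rate $(L-1)\lambda$. But Eq. (2) and Lem. 5(b) give $\|\Pi h(w_t)\|=o(\sqrt N)$ for all $t\le\tau/H$ and every fixed $\tau$.

**Remark 2.** Replacing $q$ by $q/\|q\|$ removes the factor behind Thm. 1(a, b), but it does not prevent freezing. For this normalized model, the proof of Thm. 3 applies whenever $N\to\infty$ and $N/H\ll n\ll NH^2$. Indeed, the lower bound on $n$ is used only to ensure that $N\to\infty$, that $\|q\|^H=1+o(1)$, and that $q$ moves by $o(1)$.

## 5 Conclusions

A wide primary network does not relieve the hypernetwork of a width requirement that is quadratic in the primary depth. The hyperkernel needs $n\gg H^2$ at initialization, and it fails to describe training throughout $H^2+NH\ll n\ll NH^2$. Neither convergence of the initial kernel nor control of the Taylor series certifies kernel behavior.

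Our results have three limitations. We give no explicit bound on how large $m$ must be. The queries are orthogonal. Finally, the matching positive statement for $n\gg NH^2$ is proved for a single step only. We expect it to hold for gradient flow, but have not proved this.

## A Proofs of the Main Results

**Terminology and Notations.** Unmarked norms are Euclidean or Frobenius norms. Unless stated otherwise, constants $C$ depend only on $L$ and the tasks. We write $g_i(V)=g(z_i;V)$, and $\nabla g_i(V)$ denotes any Clarke subgradient. The cosine of the angle between $q$ and $q'$ is $\rho(q,q')$. An error $o_m(1)$ tends to zero in probability as $m\to\infty$ with all other sizes fixed, so it is negligible on every scale below. Gaussian concentration, norm bounds for Gaussian matrices, and the Dudley and Sudakov–Fernique inequalities are used in their standard forms [20].

### A.1 Useful Lemmas

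**Lemma 1 (Deep kernels).**

(a) We have $|\Theta_H|\le H=\Theta_H(1,1)$. On $[0,1]^2$, the function $\Theta_H$ is nonnegative, nondecreasing in each argument, and at most $1/(1-\rho)$.

(b) We have $1-\chi_H(1,0)=O(H^{-2})$ and $\Theta_H(1,0)=(\frac14+o(1))H$.

(c) If $\theta\in[0,\pi/2]$ and $\theta^2H^3\to\alpha\in[0,\infty]$, then $\Theta_H(\cos\theta,1)/H\to\psi(\alpha)$.

*Proof.* Part (a) follows from Eq. (1), because $\kappa$ and $\kappa'$ are nondecreasing with values in $[0,1]$.

Put $\epsilon_l=1-\chi_l$. Integrating $\kappa'$ gives
$$1-\kappa(1-\epsilon)=\epsilon-\frac{(2\epsilon)^{3/2}}{3\pi}+O(\epsilon^{5/2}).\tag{3}$$
In (b), $\epsilon_l$ decreases to zero, since $\kappa(t)>t$ for $t<1$. By Eq. (3), the increments of $(2\epsilon_l)^{-1/2}$ tend to $1/(3\pi)$. Hence $\sqrt{2\epsilon_l}\sim3\pi/l$ and $\kappa'(\chi_l)=1-(3+o(1))/l$. The summand of Eq. (1) with $l=\lceil tH\rceil$ thus tends to $t^3$. Bounded convergence gives (b).

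In (c), first let $\alpha<\infty$. We have $\epsilon_1=1-\rho$ and
$$\epsilon_{l+1}=1-\rho+\rho\big(1-\kappa(1-\epsilon_l)\big).$$
So $\epsilon_l\le l(1-\rho)=O(H^{-2})$. By Eq. (3), the numbers $U_l=2H^2\epsilon_l$ satisfy, uniformly in $l\le H$,
$$U_{l+1}=U_l+H^{-1}\big(\alpha-\tfrac2{3\pi}U_l^{3/2}+o(1)\big).$$
This is an Euler scheme for the locally Lipschitz equation defining $U$, so $U_l=U(l/H)+o(1)$. Moreover, $\Sigma_l=1+o(1)$ and $\rho\kappa'(\chi_l)=1-(\sqrt{U_l}+o(1))/(\pi H)$. Substituting in Eq. (1) gives the limit. The case $\alpha=\infty$ follows by monotonicity in $\rho$. ∎

**Lemma 2 (Infinitely wide primary network).** Fix $n,H,N$ and $B>0$. Let $W$ be standard Gaussian, and let $Q=\{q:\frac12\le\|q\|\le2\}$. As $m\to\infty$, the following hold.

(a) Uniformly over $q\in Q$, $\|\Delta\|\le B$ and all choices of subgradients,
$$\|\nabla g_i(Wq+\Delta)-\nabla g_i(Wq)\|=o_m(1).$$

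(b) Uniformly over $q,q'\in Q$,
$$\langle\nabla g_i(Wq),\nabla g_{i'}(Wq')\rangle=(\|q\|\|q'\|)^{H-1}\,\Theta_H(\rho(q,q'),\delta_{ii'})+o_m(1).$$

(c) The process $(g_i(Wq))_{i,q}$ converges in distribution in $C(Q)^N$ to a centered Gaussian process $F$ with
$$\mathbb E\,F_i(q)F_{i'}(q')=(\|q\|\|q'\|)^H\chi_H(\rho(q,q'),\delta_{ii'}).$$

*Proof.* In this proof, constants may depend on everything except $m$ and $\delta$. Let $D^l$ be the diagonal matrix of gates of $g$. Define the backward vectors
$$b^H=1,\qquad\tilde b^l=(V^{l+1})^\top b^{l+1}/\sqrt m,\qquad b^l=\sqrt2D^l\tilde b^l .$$
The gradient with respect to $V^l$ is $b^l(a^{l-1})^\top/\sqrt{d_{l-1}}$.

*Fixed points.* For fixed $q,q'$, the weights $Wq$ and $Wq'$ are fixed linear combinations of two independent standard Gaussian weight vectors. The master theorem for backpropagation [16] therefore applies. It states that coordinate averages of polynomially bounded functions of the vectors $p^l$ and $\sqrt m\,\tilde b^l$ converge to centered Gaussian expectations, in which the forward and backward variables are independent. For unit $q,q'$, the preactivations have covariance $\chi_l$, and the inner product of the two vectors $b^l$ tends to $\prod_{j=l}^{H-1}\rho\kappa'(\chi_j)$. With homogeneity, this proves (b) for fixed $q,q'$.

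*Perturbations.* Put $\|V\|_*=\max_l\|V^l\|_{\rm op}/\sqrt m$. With probability tending to one, $\|Wq\|_*\le3\sqrt n\|q\|$ for all $q$. Fix $q_*\in Q$ and $\delta\in(0,1)$, and consider any $V$ with $\|V-Wq_*\|_*<\delta$.

Each hidden preactivation vector at $V$ is within $C\delta\sqrt m$ of its value at $Wq_*$. A gate can change only if its preactivation at $Wq_*$ has size at most $\sqrt\delta$, or if that preactivation moves by at least $\sqrt\delta$. So at most $C\sqrt\delta\,m$ gates change.

At $Wq_*$, the coordinates of $\sqrt m\,\tilde b^l$ have bounded empirical fourth moment. By Cauchy–Schwarz, the restriction of $\tilde b^l$ to the changed gates has norm at most $C\delta^{1/8}$. Downward induction on $l$ shows that every $b^l$, and hence the gradient, changes by at most $C\delta^{1/8}$. This bound passes to limits and convex hulls, so it covers subgradients. Since $\|\Delta\|_*\le B/\sqrt m$, a finite net of points $q_*$ proves (a) and (b).

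*The output.* Condition on the rows of $W$ that generate the first $H-1$ layers. Then $g_i(Wq)$ is a centered Gaussian process with covariance
$$\langle q,q'\rangle\,\langle a_i^{H-1}(q),a_{i'}^{H-1}(q')\rangle/m .$$
This converges to the stated covariance. On the operator norm event above, the increments have standard deviation at most $C\|q-q'\|$. This gives tightness, and (c) follows. ∎

**Lemma 3 (Features).** Fix a task $x$, let $J=\partial q/\partial\omega$ at initialization, and put $\nu=(L-1)L(2L-1)/3$.

(a) We have $\sqrt n(\|q\|^2-1)\to\mathcal N(0,5(L-1))$ in distribution, and $\langle q(x),q(x')\rangle\to S(x,x')$ in probability.

(b) With probability tending to one, $q$ is $C/\sqrt n$-Lipschitz in $\omega$ within distance $\sqrt n$ of initialization.

(c) We have $\|J\|^2\to L-1$. For an independent standard Gaussian $\xi\in\mathbb R^n$, we have $\|J^\top\xi\|^2\to L-1$ and $n\|JJ^\top\xi\|^2\to\nu$.

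(d) If $0<t=o(\sqrt n)$ and $(t,\omega)$ is independent of $\xi$, then
$$q(\omega+tJ^\top\xi)=q(\omega)+tJJ^\top\xi+o(t/\sqrt n).$$

Parts (b) and (d) also hold with the gates of $f$ held fixed.

*Proof.* (a) The variable $\|q\|^2$ is distributed as a product of $L-1$ independent averages of $n$ copies of $2\max(Z,0)^2$, with $Z$ standard Gaussian. Each copy has mean $1$ and variance $5$, so the central limit theorem applies. The second claim is the law of large numbers, applied layer by layer.

(b) On this ball, all weight matrices have operator norm $O(\sqrt n)$, and all hidden activations have norm $O(\sqrt n)$. So every hidden $p^l$ and $a^l$ is $C$-Lipschitz in $\omega$.

(c) Let $\Omega^l$ be the $l$-th hidden matrix, and put $M_l=(\partial a^l/\partial\omega)(\partial a^l/\partial\omega)^\top$. Then $M_0=0$, $JJ^\top=M_{L-1}/n$, and
$$M_l=2D^l\Big(\frac{\|a^{l-1}\|^2}{d_{l-1}}I+\frac1n\Omega^lM_{l-1}(\Omega^l)^\top\Big)D^l .$$
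These matrices have bounded operator norm. Given $p^l$ and the earlier layers, $\Omega^l$ differs by a rank-one matrix from an independent Gaussian matrix. Making this replacement changes normalized traces by $O(1/n)$.

A fraction $\frac12+o(1)$ of the gates is open. The first two moments of a Wishart matrix therefore give
$$\tfrac1n\operatorname{tr}M_l=1+\tfrac1n\operatorname{tr}M_{l-1}+o(1),$$
$$\tfrac1n\operatorname{tr}M_l^2=2\big(1+\tfrac1n\operatorname{tr}M_{l-1}\big)^2+\tfrac1n\operatorname{tr}M_{l-1}^2+o(1).$$
At $l=L-1$, the limits are $L-1$ and $2\sum_{l<L}l^2=\nu$. The two quadratic forms in $\xi$ have these normalized traces as conditional means, and conditional variances $O(1/n)$.

(d) Put $\epsilon=t/\sqrt n$ and $\dot p^l=\sqrt n\,(\partial p^l/\partial\omega)J^\top\xi$. Given $(t,\omega)$, each coordinate of $\dot p^l$ is a centered Gaussian of bounded variance, by (b). Linearizing the ReLU in layer $l$ causes a squared error of at most
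$$2\epsilon^2\sum_j(\dot p^l_j)^2\,\mathbf 1\{|p^l_j|\le\epsilon|\dot p^l_j|\}.$$
The conditional mean of the sum is at most $C\#\{j:|p_j^l|\le\sqrt\epsilon\}+C\epsilon n=o(n)$. So the error has norm $o(t)$. The product of the weight change and the activation change contributes $O(t^2/\sqrt n)=o(t)$ to the next preactivation. Errors grow by a bounded factor per layer, and dividing by $\sqrt n$ proves (d). With fixed gates, the first error is absent. ∎

For the next lemma, put
$$\Theta_0=\lambda I_N+\tfrac H4\mathbf 1\mathbf 1^\top,\qquad\bar\Theta=I_T\otimes\Theta_0 .$$

**Lemma 4 (Block structure).** Let $(\beta_{kk'})$ and $(\rho_{kk'})$ be symmetric $T\times T$ matrices. Suppose that $\beta$ is bounded, $\beta_{kk}=1+o(1)$ and $\rho_{kk}=1$. Suppose also that $0\le\rho_{kk'}\le\rho_0$ for $k\ne k'$, with $\rho_0<1$ fixed. Then the matrix with entries $\beta_{kk'}\Theta_H(\rho_{kk'},\delta_{ii'})$ commutes with $\Pi$ and is $\simeq\bar\Theta$. In particular, $\Theta^h\simeq L\bar\Theta$.

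*Proof.* The matrix has the form $\Lambda\otimes I+\Xi\otimes\mathbf 1\mathbf 1^\top$. By Lem. 1(a, b), $\Lambda=\lambda I+o(H)$ and $\Xi=\frac H4I+o(H)$. ∎

### A.2 Main Technical Lemma

Write $q_k=q(x_k;\omega)$. For $s\in\mathbb R^{TN}$, let
$$\Phi(w)s=\sum_{k,i}s_{ki}\,\nabla g_i(Wq_k)\,q_k^\top .$$
This is the gradient of $\langle s,h\rangle$ with respect to $W$. By the chain rule for Clarke subgradients, gradient flow satisfies $\dot W=-\Phi(w)r$ for some choice of the $\nabla g_i$.

**Lemma 5.** Assume $n\gg H^2+NH$. Fix $K>0$, and let $\mathcal B$ be the ball of radius $K\sqrt{N/H}$ around the initialization $(\omega_0,W_0)$. Uniformly over $w=(\omega,W)\in\mathcal B$, the following hold.

(a) We have $\Phi^\top\Phi\simeq\bar\Theta$. That is, uniformly in $s$,
$$\|\Phi(w)s\|^2=(1+o(1))\big(\lambda\|s\|^2+\tfrac{NH}4\|s-\Pi s\|^2\big).$$

(b) If also $n\ll NH^2$, then
$$\|\Pi h(w)\|\le\sqrt\lambda\,\|W-W_0\|+o(\sqrt N).$$

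*Proof.* By Lem. 3(b), each $q_k$ moves by $O(\sqrt{N/(nH)})=o(1/H)$ on $\mathcal B$. By Lem. 3(a), we then have $\|q_k\|^H=1+o(1)$. The cosines between different tasks are nonnegative and bounded away from $1$. Part (a) follows from Lem. 2(a, b), with $\Delta=(W-W_0)q_k$, and Lem. 4.

For (b), we first take $W=W_0$ and consider one task. On the unit sphere, $\Pi F$ has covariance $d(\rho)\Pi$, where
$$d(\rho)=\chi_H(\rho,1)-\chi_H(\rho,0).$$
By Eq. (1) and Lem. 1(a, b), $d(1)\le CH^{-2}$ and $|d'|\le2H$.

Consider the Gaussian process $\langle s,\Pi F(q)\rangle$, indexed by unit vectors $s\in\mathbb R^N$ and by $q$ in a spherical cap $\mathcal C$ of radius $\theta$. Its canonical metric has diameter at most $C/H$, and is bounded by
$$CH^{-1}\|s-s'\|+\sqrt{2H}\,\|q-q'\| .$$
Its covering number at scale $\epsilon/H$ is therefore at most $(1+C/\epsilon)^N(1+C\theta H^{3/2}/\epsilon)^n$. Dudley's inequality gives
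$$\mathbb E\sup_{q\in\mathcal C}\|\Pi F(q)\|\le\frac CH\sqrt{N+n\log(2+\theta H^{3/2})}.\tag{4}$$

Put $\Gamma=NH^2/n$, which tends to infinity. On $\mathcal B$, the direction of $q_k$ stays in a cap with $\theta H^{3/2}=O(\sqrt\Gamma)$. The center of this cap depends only on $\omega_0$, so it is independent of $W_0$. By Eq. (4), Markov's inequality, Lem. 2(c) and homogeneity,
$$\sup_{(\omega,W_0)\in\mathcal B}\|\Pi h(\omega,W_0)\|=\sqrt N\cdot O\Big(\frac1H+\sqrt{\frac{\log\Gamma}{\Gamma}}\Big)=o(\sqrt N).$$

For general $w\in\mathcal B$, the segment from $(\omega,W_0)$ to $(\omega,W)$ lies in $\mathcal B$. By (a), $\Pi h$ is $(1+o(1))\sqrt\lambda$-Lipschitz along it. Since $\sqrt\lambda\|W-W_0\|=O(\sqrt N)$, part (b) follows. ∎

### A.3 Proof of Thm. 1

We start with a decomposition that is used again for Thm. 2. Consider one task and a fixed unit vector $s\in\mathbb R^N$. Put $V=Wq$ and $G=\sum_is_i\nabla g_i(V)$, and let $P^\perp$ project orthogonally to $q$.

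Given $\omega$, the matrix $WP^\perp$ is independent of $V$. Also, Euler's identity gives $q^\top W^\top G=H\langle s,h\rangle$. Hence
$$W^\top G=\|G\|(\xi+e),\qquad e\parallel q,\qquad\|e\|\le\frac{H|\langle s,h\rangle|}{\|q\|\|G\|}+O(1),\tag{5}$$
where $\xi$ is standard Gaussian and independent of $(\omega,V)$. Its component along $q$ is auxiliary randomness.

**(a)** Take $N=1$ and $s=1$. By Lem. 2, $\|G\|^2=H\|q\|^{2H-2}+o_m(1)$ and $h=O(\|q\|^H)$. Thus $\|e\|=O(\sqrt H)$. We have
$$\mathcal K^h(u,u)=\|G\|^2\big(\|q\|^2+\|J^\top(\xi+e)\|^2\big).$$
If $H^2/n\to\gamma<\infty$, Lem. 3(b, c) shows that this equals $(1+o(1))LH\|q\|^{2H}$. Lem. 3(a) then gives the limit law.

If $H^2/n\to\infty$, we use $\mathcal K^h(u,u)\ge\|G\|^2\|q\|^2$. By Lem. 3(a), $\|q\|^{2H}$ exceeds any given constant with probability tending to $\frac12$. Passing to subsequences proves the equivalence.

**(b)** By Lem. 3(a), there is $\delta_1>0$ such that $\|q\|\le1-2\delta_1/\sqrt n$ with asymptotic probability at least $\frac12-\varepsilon$. By Lem. 3(b), we then have $\frac12\le\|q\|\le1-\delta_1/\sqrt n$ on a ball of some constant radius $R>0$ around initialization.

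On the unit sphere, Lem. 1(a) gives $\mathbb E(F(q)-F(q'))^2\le H\|q-q'\|^2$. The Sudakov–Fernique inequality yields $\sup|F|=O(\sqrt{nH})$ there. By Lem. 2, throughout the ball,
$$|h(w)|\le\|q\|^H\big(O(\sqrt{nH})+R\sqrt H\big)+o_m(1)\le\epsilon_0,\qquad\epsilon_0:=e^{-\delta_1H/(2\sqrt n)} .$$
The last step uses $H/\sqrt n\gg\log H$. The loss therefore varies by at most $2\epsilon_0$ on the ball. By Eq. (2), the flow stays in the ball until time $R^2/(2\epsilon_0)$. Take $\delta=\delta_1/3$.

**(c)** By Lem. 5(a), the output layer contributes $\Phi^\top\Phi\simeq\bar\Theta$ to $\mathcal K^h$. By Lem. 4, it remains to show that the contribution of the hidden layers is $\simeq(L-1)\bar\Theta$.

Let $G_k$ have columns $\nabla g_i(Wq_k)$. Put $\hat G_k=G_k\Theta_0^{-1/2}$ and $\hat G=[\hat G_1,\dots,\hat G_T]$. By Lems. 2(b) and 4, $\hat G^\top\hat G\simeq I$. With $J_k=\partial q_k/\partial\omega$, we must show that
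$$\Big\|\sum_kJ_k^\top W^\top\hat G_ks_k\Big\|^2=L-1+o(1)\quad\text{uniformly over }\|s\|=1.\tag{6}$$

Let $P$ project onto the span of the $q_k$. Conditioning on $(\omega,WP)$, we can write
$$(I-P)W^\top\hat G=(I-P)Z(\hat G^\top\hat G)^{1/2},$$
where $Z=[Z_1,\dots,Z_T]$ is an independent standard Gaussian $n\times TN$ matrix. Since $N\ll n$, this is within $o(\sqrt n)$ of $Z$ in operator norm.

Next consider $PW^\top\hat G_k$. By Euler's identity, its component along $q_k$ is $H\Theta_0^{-1/2}h_k/\|q_k\|$, where $h_k$ lists the outputs of task $k$. This has norm $O(\sqrt{NH})$. Given $(\omega,Wq_k)$, each of its at most $T-1$ other components is Gaussian with covariance $\hat G_k^\top\hat G_k$, and so has norm $O(\sqrt N)$. Altogether,
$$\|W^\top\hat G-Z\|_{\rm op}=o(\sqrt n).$$

By Lem. 3(b), we may thus replace $W^\top\hat G_k$ by $Z_k$ in Eq. (6). For fixed $s$, the resulting norm has conditional mean square $\sum_k\|s_k\|^2\|J_k\|^2=L-1+o(1)$, and it is $C/\sqrt n$-Lipschitz in $Z$. A deviation of any fixed size therefore has probability $e^{-\Omega(n)}$. A union bound over a $\frac14$-net of the sphere, of size $9^{TN}=e^{o(n)}$, proves Eq. (6). ∎

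### A.4 Proof of Thm. 2

In part (a), put $s=1$ and $Y=y$. In part (b), put $s=y/\sqrt N$ and $Y=\sqrt N$. We use the notation of Eq. (5).

By Lems. 1 and 2, $\|G\|^2$ is $(1+o(1))H$ in part (a) and $(1+o(1))\lambda$ in part (b). In both parts $\langle s,h\rangle=O(1)$, so $\|e\|=O(\sqrt H)=o(\sqrt n)$. The step is
$$W'=W+\eta Gq^\top,\qquad\omega'=\omega+tJ^\top(\xi+e),$$
where
$$\eta=\frac{(1+o(1))Y}{L\|G\|^2},\qquad t=\eta\|G\|=o(\sqrt n/H).$$
Both $\eta$ and $t$ are functions of $V$.

**The new features.** Let $q'=q(\omega')$. By Lem. 3(b, d), $q'-q=tJJ^\top\xi+o(t/\sqrt n)$. In particular, $\|q\|^H$ and $\|q'\|^H$ are both $1+o(1)$. The component of $JJ^\top\xi$ along $q$ is $O(1/n)$. If $\theta$ is the angle between $q$ and $q'$, Lem. 3(c) gives
$$\langle\xi,P^\perp q'\rangle=(L-1+o(1))\,t,\qquad\theta^2=(\nu+o(1))\,t^2/n.\tag{7}$$

**Resampling.** Let $\tilde\xi$ be an independent copy of $\xi$, and put
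$$\tilde W=W+\frac G{\|G\|}(\tilde\xi-\xi)^\top P^\perp .$$
This resamples the only component of $WP^\perp$ that the step has used. Hence $\tilde W$ is standard Gaussian and independent of $(\omega,\xi)$, and $\tilde Wq=V$. The new primary weights are
$$W'q'=\tilde Wq'+\beta G,\qquad\beta=\eta\langle q,q'\rangle+\frac{\langle\xi-\tilde\xi,P^\perp q'\rangle}{\|G\|}.$$
Since $\tilde\xi$ is independent of $q'$, we have $\langle\tilde\xi,P^\perp q'\rangle=O(t/\sqrt n)$. By Eq. (7),
$$\beta=(L+o(1))\eta=(1+o(1))Y/\|G\|^2 .$$
With probability tending to one, $\|\beta G\|\le\sqrt n$. We apply the mean value theorem and Lem. 2(a, b) to $\tilde W$, and obtain
$$h_i(w')=g_i(\tilde Wq')+(1+o(1))\frac{Y}{\|G\|^2}\sum_{i'}\Theta_H(\cos\theta,\delta_{ii'})\,s_{i'}+o_m(1).\tag{8}$$
The factor $1+o(1)$ does not depend on $i$.

**The first term.** Given $(\omega,\xi)$, the point $q'$ is a continuous function of $\langle s,h(w)\rangle$ and $\|G\|$. The latter has a deterministic limit as $m\to\infty$. By Lem. 2(c), the first term in Eq. (8) therefore converges in distribution to $F_i(q')$, where $q'$ depends on $F$ only through $\langle s,F(q)\rangle$.

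Condition on this scalar as well. In part (a), $F(q')$ is then Gaussian with mean and variance $O(1)$, so it is $o(y)$. In part (b), $\Pi F(q')$ has mean of norm $O(1/H)$ and covariance at most $(1+o(1))d(1)\Pi$, with $d$ as in the proof of Lem. 5. Its norm is thus $O(\sqrt N/H)$.

**The second term.** In part (a), Eq. (7) gives $\theta^2H^3\to\nu\gamma/L^2$. Lem. 1(c) yields the stated limit.

In part (b), the vector $s$ has mean zero. The second term is therefore
$$(1+o(1))\,\frac{\Theta_H(\cos\theta,1)-\Theta_H(\cos\theta,0)}{\lambda}\;y_i ,$$
and $\theta^2H^3$ is of order $NH^2/n$.

If $NH^2/n\to\infty$, both kernels are $o(H)$ by Lem. 1(a, c). If $NH^2/n\to0$, then $\Theta_H(\cos\theta,1)=H-o(H)$. The kernels are limits of inner products of gradients, so Cauchy–Schwarz gives
$$|\Theta_H(\cos\theta,0)-\Theta_H(1,0)|^2\le2H\big(H-\Theta_H(\cos\theta,1)\big)=o(H^2).$$
By Lem. 1(b), the fraction tends to $1$. This proves part (b).

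**The Taylor series.** We return to part (a). With probability tending to one, no hidden preactivation vanishes at $w$. The Taylor series of $h$ is then the polynomial $\bar h$ obtained by holding all gates of $f$ and $g$ fixed. Let $\bar q'$ and $\bar g$ be the corresponding new features and primary network. The argument above gives
$$\bar h(w')=\bar g(\tilde W\bar q'+\beta G),\qquad\beta=(1+o(1))\,y/\|G\|^2 .$$
Given $(\omega,\xi,V)$, we can write $\tilde W\bar q'=\beta_0V/\|q\|+\beta_1V_1$, where $V_1$ is standard Gaussian, $\beta_0=1+o(1/H)$ and $0\le\beta_1=o(1/H)$.

The function $\bar g$ is multilinear in the layers. So the conditional second moment of $\bar g(\tilde W\bar q')$ is nondecreasing in $\beta_0$ and $\beta_1$. For deterministic $\beta_0,\beta_1$, its expectation is at most $(\beta_0^2+\beta_1^2)^H$. This follows layer by layer from $2\,\mathbb E[Z^2\mathbf 1\{Z'>0\}]\le\mathbb EZ^2$, which holds for every centered Gaussian pair $(Z,Z')$. Comparing with $(\beta_0,\beta_1)=(1+1/H,\,1/H)$ shows that $\bar g(\tilde W\bar q')=O(1)$.

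The Hessian of $\bar g$ at a point $V'$ has operator norm at most $C_H(1+\|V'\|_*)^H/\sqrt m$. Hence $\bar g$ is linear in the shift $\beta G$ up to $o_m(1)$. By the same bound and the Gaussian Poincaré inequality, $\langle\nabla\bar g(\tilde W\bar q'),G\rangle$ is within $o_m(1)$ of its conditional mean. By multilinearity, this mean is $(\beta_0/\|q\|)^{H-1}\|G\|^2$. Therefore
$$\bar h(w')=O(1)+(1+o(1))\,\beta\|G\|^2=(1+o(1))\,y .\qquad∎$$

### A.5 Proof of Thm. 3

The assumptions imply $N\to\infty$. We have $\|r_0\|=O(\sqrt N)$, so it suffices to work on the event $\|r_0\|\le K\sqrt N$ for an arbitrary fixed $K$. Apply Lem. 5 to the ball $\mathcal B$ of radius $2K\sqrt{N/H}$. By part (a), there is $\lambda'=(1-o(1))\lambda$ with $\Phi^\top\Phi\succeq\lambda'I$ on $\mathcal B$. Put
$$v_0=\sqrt{\lambda'}\,\|r\|,\qquad v_1=\|\dot W\|,\qquad v_2=\|\dot\omega\|,\qquad v^2=v_1^2+v_2^2 .$$
If $r$ reaches zero, the flow stops, and we end all integrals at that time.

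**The flow stays in $\mathcal B$.** Inside $\mathcal B$ we have $v\ge v_1\ge v_0$. The energy identity gives
$$-\frac d{dt}\|r\|=\sqrt{\lambda'}\,\frac{v^2}{v_0}\ge\sqrt{\lambda'}\,v.\tag{9}$$
The path therefore has length at most $\|r_0\|/\sqrt{\lambda'}$, which is less than the radius of $\mathcal B$.

**The task means are fitted first.** By Lem. 5(a) and the energy identity,
$$\int_0^\infty\|r-\Pi r\|^2\,dt\le\frac{(4+o(1))\,c(w_0)}{NH}=O(1/H).$$
So at some time $t_0\le1/(H\sqrt N)$ we have $\|r-\Pi r\|^2=O(\sqrt N)$. By Eq. (2), the path up to $t_0$ has length $o(\sqrt{N/H})$. Lem. 5(b) then gives
$$r_{t_0}=-\Pi y+o(\sqrt N).$$

**Comparing two expressions for the progress.** For $t\ge t_0$, put $D_t=\|r_{t_0}\|-\|r_t\|$. The triangle inequality and Lem. 5(b) give, uniformly in $t$,
$$D_t\le\|\Pi h(w_t)\|+o(\sqrt N)\le\sqrt{\lambda'}\int_{t_0}^tv_1+o(\sqrt N).\tag{10}$$
On the other hand, Eq. (9) gives $D_t=\sqrt{\lambda'}\int_{t_0}^tv^2/v_0$. Subtracting, and letting $t\to\infty$,
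$$\sqrt{\lambda'}\int_{t_0}^\infty\Big(\frac{v_2^2}{v_0}+\frac{v_1}{v_0}(v_1-v_0)\Big)=o(\sqrt N).\tag{11}$$
Both terms of the integrand are nonnegative, and the second is at least $v_1-v_0$. Hence $v^2/v_0-v_0$ is nonnegative and at most twice the integrand. Eq. (9) now reads
$$-\frac d{dt}\|r\|=\lambda'\|r\|+\epsilon(t),\qquad\epsilon\ge0,\qquad\int_{t_0}^\infty\epsilon=o(\sqrt N).$$
Put $\beta_t=e^{-\lambda t}$. Solving this equation, and using $\lambda t_0=o(1)$, we get uniformly in $t\ge t_0$ that
$$\|r_t\|=\beta_t\|\Pi y\|+o(\sqrt N).\tag{12}$$

**The direction of the residual.** By Eq. (9), $\sqrt{\lambda'}\int_{t_0}^tv_1\le D_t$. The second inequality of Eq. (10), together with Eq. (12), gives
$$\|\Pi r_t+\Pi y\|\le(1-\beta_t)\|\Pi y\|+o(\sqrt N).$$
In particular, $\|\Pi r_t\|\ge\|r_t\|-o(\sqrt N)$, so $\|r_t-\Pi r_t\|=o(\sqrt N)$. The last display thus also holds with $r_t$ in place of $\Pi r_t$. Substitute it and Eq. (12) into the identity
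$$\|r_t+\beta_t\Pi y\|^2=(1-\beta_t)\|r_t\|^2+\beta_t\|r_t+\Pi y\|^2-\beta_t(1-\beta_t)\|\Pi y\|^2 .$$
The leading terms cancel, so the left side is $o(N)$. Since $t_0\le\tau/H$ eventually, this proves the first claim.

**The hidden layers.** By Eq. (9), $\int v_0=O(\sqrt{N/H})$. By Eq. (11) and Cauchy–Schwarz,
$$\int_{t_0}^\infty v_2\le\Big(\int_{t_0}^\infty\frac{v_2^2}{v_0}\Big)^{1/2}\Big(\int_{t_0}^\infty v_0\Big)^{1/2}=o\big(\sqrt{N/H}\big).$$
The path before $t_0$ obeys the same bound, which proves the second claim.

**The kernel prediction.** By Lem. 4, $\Theta^h$ commutes with $\Pi$. Its eigenvalues are $(1+o(1))L\lambda$ on the range of $\Pi$, and of order $NH$ on the orthogonal complement. By Lem. 5(b), $\Pi r_0=-\Pi y+o(\sqrt N)$. Hence $\hat r_t=-e^{-L\lambda t}\,\Pi y+o(\sqrt N)$ uniformly in $t\ge\tau/H$. ∎
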